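\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\LSA}{\textsc{LSA-MinExcess}}

\begin{document}
\title{Universality and Randomized Stabilization\\ of the Nucleolus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universality and Randomized Stabilization of the Nucleolus}
\institute{}
\maketitle

\begin{abstract}
We determine how unstable the nucleolus is, and what it takes to stabilize it.
Call an allocation a \emph{$\delta$-nucleolus} of a game if it is the exact nucleolus of a game whose values differ by at most $\delta$.
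There are convex games with $n$ players and values in $[0,1]$ on which, for some $\delta=\Theta(1/n^2)$, no deterministic choice of a $\delta$-nucleolus is stable:
Some change of $2^{-\Omega(n)}$ in a single value moves a payoff by at least $\delta$.
In contrast, we give a randomized algorithm for arbitrary games that always returns a $\delta$-nucleolus.
With high probability, it ignores a given change that is smaller than $\delta$ by a polynomial factor, apart from splitting the change in total value equally.
It runs in polynomial time, given an oracle that solves the subspace-avoiding minimum excess problem to this accuracy.

The lower bound rests on a universality theorem.
Every continuous piecewise linear function on a cube with rational slopes describes how the nucleolus of some convex game reacts to changes in its weights, even if all value is created by groups of at most three players.
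We also show that the Lipschitz constant of the nucleolus is $n^{(1/2+o(1))n}$ in general, and $2^{\Theta(n)}$ on convex games.
\end{abstract}

\section{Introduction}

Throughout, $(P,v)$ is a \emph{cooperative game}: $P$ is a set of $n$ players, and $v:2^P\to\bR$ with $v(\emptyset)=0$ assigns a value to each coalition.
The game is \emph{convex} if $v(S)+v(T)\le v(S\cap T)+v(S\cup T)$ for all $S,T$.
It is \emph{superadditive} if this holds for disjoint $S,T$, and \emph{monotone} if adding players never lowers the value.
An allocation $y\in\bR^P$ gives $y(S)\coloneqq\sum_{p\in S}y_p$ to $S$, and leaves it the \emph{excess} $e_y(S)\coloneqq y(S)-v(S)$.
It is \emph{efficient} if $y(P)=v(P)$.
Exactly one efficient allocation lexicographically maximizes the non-decreasing list of all excesses.
This is the \emph{nucleolus} $\eta(v)$ \cite{schmeidler}.
As in \cite{ee}, we do not impose individual rationality, which makes no difference for superadditive games.
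All norms, of allocations and of games, are maximum norms.

Coalition values often come from estimates or from approximation algorithms.
Ebert and Ellerbrock \cite{ee} showed that the nucleolus can magnify errors in these values by a factor of $2^{\Omega(n)}$.
This raises three questions.
How large can the factor be?
Does it occur in well-behaved games?
And can it be avoided by relaxing the nucleolus slightly?
For the last question, we use the backward error of numerical analysis.

\begin{definition}
An allocation $y$ is a \emph{$\delta$-nucleolus} of $(P,v)$ if $y=\eta(\tilde v)$ for some game $(P,\tilde v)$ with $\norm{\tilde v-v}\le\delta$.
\end{definition}

If the values are known only up to $\delta$, these are exactly the allocations that could be the true nucleolus.
They include all allocations within distance $\delta/n$ of $\eta(v)$, because adding an additive game to $v$ translates the nucleolus.

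\subsection{Our Results}

The freedom to choose any $\delta$-nucleolus does not help a deterministic rule, even on convex games.
Perturbing the game does not help either, since the instability persists on a whole ball of inverse polynomial radius.

\begin{theorem}\label{thm:det}
There is a constant $c>0$ with the following property.
For every integer $\ell\ge1$, there are convex games $(P,v_t)$, $t\in[0,1]$, with $n=\Theta(\ell)$ players and values in $[0,1]$, which differ only in the value of $P$, such that for $\delta=c/n^2$:
\begin{enumerate}[label=(\alph*)]
\item If $y(t)$ is a $\delta$-nucleolus of $v_t$ for every $t$, then there are $t,t'$ with
\[
\norm{v_t-v_{t'}}\ \le\ 2^{-\ell}\qquad\text{and}\qquad\norm{y(t)-y(t')}\ \ge\ \delta\enspace.
\]
\item In every game within distance $\delta$ of $v_0$, the nucleolus payoff of some player changes at rate $\pm4^\ell$ when the value of $P$ is raised.
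\end{enumerate}
\end{theorem}

Randomization removes the obstacle for all games.
Our algorithm accesses the game through an approximate version of the separation problem studied in \cite{kt,ee}.
Coalitions are identified with their incidence vectors.

\begin{problem}[\LSA{} with error $\gamma$]
The input is a vector $y\in\bQ^P$ and a basis of a subspace $L\subsetneq\bR^P$.
Return a coalition $S\notin L$ and a number $\lambda$ with $|\lambda-v(S)|\le\gamma$ such that $e_y(S)\le e_y(T)+\gamma$ for all coalitions $T\notin L$.
\end{problem}

\begin{theorem}\label{thm:rand}
There are a randomized algorithm and a bound $\Pi$, polynomial in $n$ and $\log(2V/\delta)$, with the following properties.
The input consists of $P$, the value $v(P)$, rationals $V\ge\delta>0$ with $\norm v\le V$, a rational $0<\gamma\le\delta/\Pi$, and an oracle for \LSA{} with error $\gamma$.
\begin{enumerate}[label=(\alph*)]
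\item The algorithm runs in oracle polynomial time and always returns an efficient $\delta$-nucleolus of $v$.
\item Run it on two games $v,v'$ with the same $P,V,\delta,\gamma$ and the same random bits.
With probability at least
\[
1\ -\ \Pi\cdot\frac{\gamma+\norm{v-v'}}{\delta}\enspace,
\]
the outputs satisfy $y'_p-y_p=(v'(P)-v(P))/n$ for all $p\in P$, no matter how the oracles choose their answers.
\end{enumerate}
\end{theorem}

All payoffs are $O(V)$.
So for $\delta/V$ inverse polynomial in $n$, the expected distance between the two outputs is at most $n^{O(1)}\cdot(\gamma+\norm{v-v'})$.

Theorem~\ref{thm:det} is one instance of a general phenomenon.
A \emph{hypergraph game} is given by non-negative weights on non-empty sets of players, called hyperedges, and $v(S)$ is the total weight of the hyperedges inside $S$.
These games are convex.
If all hyperedges have size two, the nucleolus simply splits every weight in half \cite{dp}.
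With size three, it can do anything that is compatible with being continuous and piecewise linear with rational slopes.

To measure size, we use layered \emph{circuits}.
The first layer holds the inputs.
Every later gate holds a constant, or the sum, difference, or maximum of two (possibly equal) gates of the preceding layer.

\begin{theorem}\label{thm:universal}
Let $f:[0,1]^d\to\bR^m$ be continuous and piecewise linear, with finitely many pieces and rational slopes.
\begin{enumerate}[label=(\alph*)]
\item There is a hypergraph game with hyperedges of size at most three in which raising $d$ designated weights by $t\in[0,1]^d$ changes the nucleolus payoffs of $m$ designated players by exactly $f(t)-f(0)$.
\item If $d=1$, there is a convex game in which raising $v(P)$ alone has this effect.
\end{enumerate}
If $f$ has a circuit with $\ell$ layers of width at most $k$, then $O(k\ell)$ players suffice.
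\end{theorem}

As an application, the nucleolus of influence games is \#P-hard to approximate within an inverse polynomial error, while sampling yields a stable $\delta$-nucleolus (Corollary~\ref{cor:influence}).
Our last result gives the order of the worst case.

\begin{theorem}\label{thm:lipschitz}
On games with at most $n$ players, the Lipschitz constant of the nucleolus is $n^{(1/2+o(1))n}$.
The same is true on monotone, superadditive games.
On convex games, it is $2^{\Theta(n)}$.
\end{theorem}

\subsection{Related Work}

The nucleolus is continuous and piecewise linear in $v$ \cite{schmeidler,kohlberg}.
Megiddo \cite{megiddo} found that a payoff can decrease when $v(P)$ increases, and Hokari \cite{hokari} gave a convex example.
Theorem~\ref{thm:universal}(b) shows that every piecewise linear reaction with rational slopes occurs.
Kumabe and Yoshida \cite{ky} studied Lipschitz constants of allocation rules, and one of their examples gives a linear lower bound for the nucleolus.

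The closest work is that of Ebert and Ellerbrock \cite{ee}.
Their bound of $2^{\Omega(n)}$ compares two particular packing games, which are not convex.
In their construction, a player inherits half of the error of each of several other players.
Our helper players below use the same effect.
The main additional difficulty is that convexity forces a player's critical coalition to absorb those of its members.
Our test for being the nucleolus adapts the analysis of games with a veto player by Arin and Feltkamp \cite{af}.
Iterating a zigzag map is a standard source of oscillations, see e.g.\ \cite{telgarsky}.

It is remarked in \cite{ee} that an approximate oracle resembles an exact oracle for a nearby game.
Theorem~\ref{thm:rand} needs one such game for all queries at once.
Kerger, Molinaro, Jiang, and Basu \cite{kmjb} obtain this kind of consistency for inexact first-order oracles, also with an error that grows linearly in the number of queries.
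We combine it with the isolation lemma \cite{mvv} and with randomly shifted rounding, as used for replicable learning \cite{ilps}.
The upper bound for general games in Theorem~\ref{thm:lipschitz} comes from a lexicographic analogue of a property of least squares solutions \cite{bt}.
The matching lower bound uses the matrices of Alon and V\~u \cite{av}.

\section{Universality of the Nucleolus}\label{sec:universal}

This section turns a circuit into a convex game whose nucleolus evaluates it.
We allow small errors in all coalition values, as this is needed for Theorem~\ref{thm:det}.

\subsection{Recognizing the Nucleolus}

We compare sorted lists of equal length by multiplicities.
Consider the smallest number that occurs with different multiplicities in the two lists.
The lexicographically larger list is the one in which it occurs less often.

\begin{lemma}\label{lem:test}
Let $(P,v)$ be any game, $r\in P$, and $Q\coloneqq P\setminus\{r\}$.
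Let $y$ be efficient and $\xi_p\coloneqq e_y(\{p\})$.
Then $y=\eta(v)$, provided that for every $p\in Q$:
\begin{enumerate}[label=(\roman*)]
\item every coalition that contains exactly one of $p$ and $r$ has excess at least $\xi_p$,
\item there is a set $T_p\subseteq Q$ with $p\in T_p$ and $e_y(P\setminus T_p)=\xi_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $y'\coloneqq\eta(v)\ne y$.
Among all $p\in Q$ with $y'_p\ne y_p$, choose one with $\xi_p$ minimum.
By (i), a coalition with $y$-excess below $\xi_p$ separates from $r$ only players $q$ with $\xi_q<\xi_p$.
Hence it has the same excess under $y'$.
Since $y'$ is lexicographically optimal, all other coalitions have $y'$-excess at least $\xi_p$.
In particular, $y'_q\ge y_q$ whenever $\xi_q\le\xi_p$.
By (i) and (ii), this covers all $q\in T_p$.
Thus $y'(T_p)>y(T_p)$ and $e_{y'}(P\setminus T_p)<\xi_p$, a contradiction.
\qed
\end{proof}

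\subsection{From Circuits to Games}\label{sec:construction}

A \emph{normal circuit} has inputs $t=(t_0,\dots,t_d)\in[0,1]^{d+1}$, where $d\ge0$, and layers of \emph{registers}.
Register $0$ of layer $0$ holds $-t_0/2$, and register $i\ge1$ holds $(t_i-t_0)/2$.
Each register $p$ of a later layer computes its value $\sigma_p$ from the values $\sigma_j$ of the preceding layer in one of two ways:
\begin{align*}
\text{\emph{affine}:}\quad&\sigma_p=c_p+\textstyle\sum_j m_{pj}\sigma_j&&\text{with all }m_{pj}\in\{-\tfrac12,0,1,2\}\enspace,\\
\text{\emph{kink}:}\quad&\sigma_p=-\tfrac12\min\{0,\sigma_j\}&&\text{for one register $j$, its \emph{argument}}\enspace.
\end{align*}
A constant number of affine layers can negate a value or recover the inputs.
Moreover, $\max\{\sigma,\sigma'\}=\sigma-\min\{0,\sigma-\sigma'\}$.
So every circuit can be made normal at the cost of a constant factor in width and depth.

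\paragraph{Players and arcs.}
Layer $s$ of the game has one player for each register of layer $s$, ten \emph{helpers} for each such register, and two \emph{screens}.
The screens will cancel the influence of all earlier layers.
We introduce \emph{hard arcs}
\begin{itemize}
\item from each screen of layer $s\ge1$ to all players of layer $s-1$,
\item from each helper to its register and to both screens of its layer,
\item from each register of layer $s+1$ to both screens of layer $s$,
\item from each affine register $p$ to every $j$ with $m_{pj}\ne0$, and to exactly $4m_{pj}+2$ helpers of each such $j$.
\end{itemize}
Each kink register also has a \emph{soft arc} to its argument.
To a register $j$ of the last layer, we may attach an \emph{output group}.
This is a set of new players with hard arcs to each other, to $j$, and to both screens of the last layer.

Let $Q$ be the set of all these players, and $P\coloneqq Q\cup\{r\}$ for a new player $r$.
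Let $B_s$ consist of the screens of layer $s$ and all players of earlier layers.
Let $A_p$ be the set of players reachable from $p$ along hard arcs.
Besides $p$ itself, it consists of
\begin{itemize}
\item nothing, if $p$ is a register of layer $0$,
\item all earlier layers, if $p$ is a screen,
\item $B_s$ and $j$, if $p$ is a helper of register $j$ in layer $s$,
\item $B_s$ and the heads of the hard arcs of $p$, if $p$ is a register of layer $s+1$, or if $p$ is in an output group and $s$ is the last layer.
\end{itemize}
If $p$ is a kink register with argument $j$, put $\cT_p\coloneqq\{A_p,A_p\cup\{j\}\}$.
Otherwise, put $\cT_p\coloneqq\{A_p\}$.
By the list above, no arc leaves a set in $\cT_p$, with one exception: The soft arc of a kink register $p$ leaves $A_p$.

\paragraph{Weights.}
Fix $C>0$.
Soft arcs get weight $C$, and hard arcs get weight $3C|Q|$.
Write $w^+(S)$ for the weight of the arcs leaving $S$, and $w^-(p)$ for the weight of the arcs entering $p$.
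The number $C|T|+w^+(T)$ is the same for all $T\in\cT_p$, so we can define
\[
a_p\ \coloneqq\ C+2c_p+C|T|+w^+(T)\qquad(T\in\cT_p)\enspace.
\]
Here, $c_p\coloneqq0$ unless $p$ is an affine register.
Let $\tau_p\coloneqq t_i$ if $p$ is register $i\ge1$ of layer $0$, and $\tau_p\coloneqq0$ otherwise.
With $K\coloneqq C+\max_p(w^-(p)+|a_p|)$, let $v_t$ be the hypergraph game with the hyperedges
\begin{align*}
&P&&\text{of weight }K+t_0\enspace,\\
&\{r,p\}&&\text{of weight }K+a_p+\tau_p-w^-(p)&&\text{for each }p\in Q\enspace,\\
&\{r,p,q\}&&\text{of the same weight as the arc}&&\text{for each arc }(p,q)\enspace.
\end{align*}
Suppose that the width, the sizes of the output groups, $C$, and all $|c_p|$ are $O(1)$.
Then every player meets $O(1)$ arcs, so there are $O(n)$ hyperedges of weight $O(n)$ each, and
\begin{equation}\label{eq:size}
v_t(P)\ =\ O(n^2)\enspace.
\end{equation}

\subsection{The Nucleolus Evaluates the Circuit}

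Let $(P,h)$ be any game, which we view as an error term, and put $\theta_{p,T}\coloneqq h(\{p\})+h(P)-h(P\setminus T)$.
Consider the following system in $\sigma\in\bR^Q$:
\begin{equation}\label{eq:system}
\sigma_p\ =\ c_p+\frac{\tau_p}2-\frac12\min_{T\in\cT_p}\big(t_0+\sigma(T\setminus\{p\})+\theta_{p,T}\big)\qquad\text{for }p\in Q\enspace.
\end{equation}
It does not involve $C$, so we may choose $C$ after solving it.

\begin{lemma}\label{lem:nucleolus}
If $\sigma$ solves \eqref{eq:system}, $\norm\sigma\le C/2$, and $\norm h\le C/6$, then the nucleolus of $v_t+h$ pays each $p\in Q$ the amount
\[
y_p\ \coloneqq\ K+a_p+\tau_p-C-\sigma_p\enspace,
\]
and this amount is at least $K$.
\end{lemma}

\begin{proof}
Choose $y_r$ so that $y$ is efficient for $v_t+h$.
For $S\subseteq Q$, let
\[
\kappa(S)\ \coloneqq\ t_0+w^+(S)+\sum_{p\in S}(C+\sigma_p)\enspace.
\]
Each term of the sum lies between $C/2$ and $3C/2$.
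If $S\neq\emptyset$, the hyperedges that meet $S$ have total weight $K+t_0+w^+(S)+\sum_{p\in S}(K+a_p+\tau_p)$.
No hyperedge lies inside $S$.
Therefore,
\[
e_y(P\setminus S)\ =\ K+\kappa(S)+h(P)-h(P\setminus S)\qquad\text{and}\qquad e_y(S)\ =\ y(S)-h(S)\enspace.
\]
By the definition of $a_p$, equation \eqref{eq:system} says that $y_p=K+\min_{T\in\cT_p}(\kappa(T)+\theta_{p,T})$.
This gives $y_p\ge K+C/2-3\norm h\ge K$.
It also gives $e_y(\{p\})=\min_{T\in\cT_p}e_y(P\setminus T)$, and hence condition (ii) of Lemma~\ref{lem:test}.

We turn to condition (i).
If $S\subseteq Q$ contains $p$ and another player, then $e_y(S)\ge y_p+K-\norm h\ge e_y(\{p\})$.
Since $2\norm h\le C/2$, the following claim covers the remaining coalitions.

\begin{claim}
If $p\in S\subseteq Q$ and $S\notin\cT_p$, then $\kappa(S)\ge\kappa(T)+C/2$ for some $T\in\cT_p$.
\end{claim}
\textit{Proof of Claim.}
If a hard arc leaves $S$, then $\kappa(S)\ge t_0+3C|Q|+C/2$, while $\kappa(A_p)\le t_0+C+\frac32C|Q|\le t_0+3C|Q|$.
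Otherwise, $A_p\subseteq S$.
Let $T$ be the largest member of $\cT_p$ inside $S$.
Every arc that leaves $T$ also leaves $S$, and $S$ has at least one more player.
\hfill$\diamondsuit$

Lemma~\ref{lem:test} now shows that $y=\eta(v_t+h)$.
\qed
\end{proof}

\begin{lemma}\label{lem:evaluate}
For a normal circuit of width $k$ without output groups, \eqref{eq:system} has a unique solution.
On the registers, it is obtained by evaluating the circuit with the result of each register, and the argument of each kink, shifted by $O(k\norm h)$.
The shifts do not depend on $t$.
If all register values are at most $Z$ in absolute value, then $\norm\sigma=O(k(1+Z+\norm h))$.
\end{lemma}

\begin{proof}
Order the players by layer, and within a layer as registers, screens, helpers.
Then \eqref{eq:system} expresses each $\sigma_p$ through earlier players.
In the following, $\epsilon$ stands for varying numbers of size $O(k\norm h)$ that do not depend on $t$.

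The registers of layer $0$ get $(\tau_p-t_0)/2+\epsilon$, as required.
Let $x$ be $t_0$ plus the sum of $\sigma$ over all layers before $s$.
Each screen of layer $s$ gets $-x/2$, up to one term $\theta_{p,T}/2$.
Hence $t_0+\sigma(B_s)$ does not depend on $t$, and
\begin{equation}\label{eq:screen}
|t_0+\sigma(B_s)|\ \le\ 3\norm h\enspace.
\end{equation}
It follows that every helper of $j$ gets $-\sigma_j/2$, up to a fixed shift of at most $3\norm h$.
So an affine register gets
\[
c_p-\frac12\sum_{j:\,m_{pj}\ne0}\Big(\sigma_j-(4m_{pj}+2)\,\frac{\sigma_j}2\Big)+\epsilon\ =\ c_p+\sum_jm_{pj}\sigma_j+\epsilon\enspace,
\]
and a kink register gets $-\frac12\min\{0,\sigma_j+\epsilon\}+\epsilon$.
Finally, by \eqref{eq:screen} for layer $s-1$, the number $x$ is within $3\norm h$ of the sum over the registers and helpers of that layer.
This bounds the values of the screens.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:universal}]
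Choose an integer $M\ge2$ such that $Mf$ has integral slopes, with $M=2$ if a circuit for $f$ is given.
Each coordinate of $Mf$ is a maximum of minima of its affine pieces \cite{ovchinnikov}, so $Mf$ has a normal circuit.
For (a), its inputs are $t_1,\dots,t_d$, and we fix $t_0=0$.
For (b), its only input is $t_0$.

Attach an output group of $M-1$ players to each output register $j$, and let $h=0$.
Lemma~\ref{lem:evaluate} solves \eqref{eq:system} outside the output groups.
By \eqref{eq:screen}, setting $\sigma_p=-\sigma_j/M$ on the group of $j$ solves the remaining equations.
Choose $C$ such that $\norm\sigma\le C/2$ for all $t$.
By Lemma~\ref{lem:nucleolus}, each player of the $i$-th output group receives a constant plus $f_i(t)$.
This proves (b).

For (a), it remains to remove the hyperedge $P$, which has weight $K$.
Write $Q=\{p_1,\dots,p_z\}$ and add players $G=\{g_1,\dots,g_z\}$.
Replace $P$ by the hyperedges
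\[
H_0=\{r,g_1\}\enspace,\qquad H_i=\{g_i,g_{i+1},p_i\}\quad(1\le i<z)\enspace,\qquad H_z=\{g_z,p_z\}\enspace,
\]
each of weight $K$.
Extend $y$ by paying $K$ to each $g_i$, which keeps it efficient.

Let $\emptyset\ne S\subseteq Q\cup G$.
At most $|S\cap G|$ new hyperedges lie inside $S$, and none if $S\subseteq G$.
So the excess of $S$ is at least $y(S\cap Q)$, and at least $K$.
Further, at least $|S\cap G|+1$ new hyperedges meet $S$.
Indeed, this is clear if $S\subseteq Q$, and otherwise we count $H_i$ for each $g_i\in S$ and $H_{i-1}$ for the smallest such $i$.
So the complement of $S$ has excess at least $K+\kappa(S\cap Q)$, with equality if $G\subseteq S$.
Hence Lemma~\ref{lem:test} applies again, with the sets $T_p\cup G$ for $p\in Q$ and the set $G$ for the new players.
\qed
\end{proof}

\section{Stabilizing the Nucleolus}

We now prove the two main results on $\delta$-nucleoli, and apply them to games whose values can only be estimated.

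\subsection{Deterministic Rules}

\begin{proof}[of Theorem~\ref{thm:det}]
Consider the zigzag function
\[
g(u)\ \coloneqq\ 4u-5-8\sum_{i=-2}^{2}(-1)^i\min\{0,\,u-i/2\}\enspace.
\]
Its slopes are $\pm4$.
It equals $-1$ at $0,\pm1$, and it equals $1$ at $\pm\frac12,\pm\frac32$.
It has a normal circuit of constant size with five kink registers, all in one layer.
We use a single input $t=t_0$ and concatenate these circuits to compute
\[
u_0=2t-1\qquad\text{and}\qquad u_{s+1}=g(u_s)\quad\text{for }0\le s<\ell\enspace.
\]
Let $v_t$ be the resulting game, without output groups.
It has $n=\Theta(\ell)$ players.

Let $\norm h\le\delta_0$, where $\delta_0\le\frac1{16}$ is a sufficiently small absolute constant.
By Lemma~\ref{lem:evaluate}, the solution of \eqref{eq:system} has $u_0=2t-1$ up to a fixed shift of at most $\frac18$, and $u_{s+1}=g_s(u_s)$.
Here, $g_s$ does not depend on $t$, and arises from $g$ by moving the constant term and the five breakpoints by $O(\delta_0)$.
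The breakpoints keep their order, so $g_s$ still has slopes $\pm4$, and $|g_s-g|\le\frac18$.
In particular, all $u_s$ stay in $[-\frac98,\frac98]$.
Hence $\norm\sigma$ is bounded by an absolute constant, and Lemma~\ref{lem:nucleolus} applies with an absolute constant $C$.
In $\eta(v_t+h)$, the register that holds $u_s$ thus receives $-u_s$ plus an amount that depends on neither $t$ nor $h$.

For fixed $h$, the function $t\mapsto u_\ell$ has slopes $\pm2\cdot4^\ell$.
We append one more affine register with value $-u_\ell/2$.
Its payoff changes at rate $\pm4^\ell$, as required in (b).

For (a), let $y(t)$ be a $\delta_0$-nucleolus of $v_t$ for every $t$ in the grid $\{i/2^\ell:0\le i\le2^\ell\}$.
Now $h$ may depend on $t$, but the values $u_s(t)$ read off from $y(t)$ still satisfy
\[
|u_0(t)-(2t-1)|\le\tfrac18\qquad\text{and}\qquad|u_{s+1}(t)-g(u_s(t))|\le\tfrac18\enspace.
\]
Suppose that $y(t)$ moves by at most $\frac1{16}$ in every grid step.
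Call an interval of the grid a \emph{sweep} of $u_s$ if $u_s\le-\frac12$ at one end and $u_s\ge\frac12$ at the other.
The whole grid is a sweep of $u_0$.
During a sweep, $u_s$ comes within $\frac1{16}$ of $-\frac12$, $0$, and $\frac12$, in this or the reverse order.
At these three points, $u_{s+1}$ is at least $\frac58$, at most $-\frac58$, and at least $\frac58$, respectively.
So every sweep of $u_s$ contains two sweeps of $u_{s+1}$ that share no step.
Thus $u_\ell$ has $2^\ell$ such sweeps, each of at least $16$ steps.
But the grid has only $2^\ell$ steps.
Hence some step moves $y(t)$ by more than $\frac1{16}\ge\delta_0$.

By \eqref{eq:size}, dividing all values by a suitable constant multiple of $n^2$ brings them into $[0,1]$.
This turns $\delta_0$ into $c/n^2$ and leaves the rates unchanged.
\qed
\end{proof}

\begin{remark}
Part (a) also holds for approximate prekernel elements.
Let $s_{pq}$ be the minimum excess of a coalition that contains $p$ but not $q$.
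Suppose that $y\ge0$ is efficient for $v_t$ and that $|s_{pq}-s_{qp}|\le\delta$ for all $p\neq q$.
Note that $s_{pr}=y_p$.
Put $h(\{p\})=y_p-s_{rp}$ for $p\in Q$, put $h=-\delta$ on larger subsets of $Q$, and $h=0$ elsewhere.
Then $y=\eta(v_t+h)$ by Lemma~\ref{lem:test}, so $y$ is a $\delta$-nucleolus.
\end{remark}

\subsection{A Stable Randomized Algorithm}

We use the scheme of Maschler, Peleg, and Shapley \cite{mps79}, implemented with the ellipsoid method \cite{gls}, as a black box.
We start it with the coalition $P$ already fixed.

\begin{proposition}[see \cite{kt,ee}]\label{prop:mps}
There are a polynomial $q$ and a deterministic algorithm $\cA$ with the following property.
Given $P$, a bound $U$, and an oracle for \LSA{} with error $0$ for an integer-valued game with $\norm v\le U$ and $v(P)=0$, it computes $\eta(v)$ in at most $q(n,\log U)$ steps.
All subspaces in its queries contain $P$.
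\hfill\qed
\end{proposition}

We run $\cA$ on a game that is defined as the queries arrive.
Random perturbations make each answer insensitive to small errors.
A bonus that decreases over time keeps later answers from contradicting earlier ones.

\begin{proof}[of Theorem~\ref{thm:rand}]
Let $N$ be the smallest power of two with $N\ge q(n,\log U)$ for $U\coloneqq\lceil27NV/\delta\rceil$.
It is polynomial in $n$ and $\log(2V/\delta)$.
Put
\[
\Pi\coloneqq144\,n^2N^2\enspace,\qquad\beta\coloneqq\frac\delta{9N}\enspace,\qquad u(S)\coloneqq\frac1\beta\Big(v(S)-\frac{|S|}n\,v(P)\Big)\enspace.
\]
Then $u(P)=0$ and $\norm u\le18NV/\delta$.
By shifting and scaling the queries, we obtain an oracle for $u$ with error $\gamma/\beta\le1$.
Let $\mu$ be the largest power of two with $\mu\le\gamma/\beta$, and let $\Omega\coloneqq\{0,\mu,2\mu,\dots,1-\mu\}$.

\paragraph{Algorithm.}
We keep a list of coalitions with integral values $\tilde u$, which is initially empty.
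The $i$-th query $(y,L)$ of $\cA$, for $i\le N$, is answered as follows.
\begin{enumerate}
\item Draw $z\in\frac1n\Omega^P$ and $\omega\in\Omega$ uniformly and independently.
\item Call the oracle for $u$ on $(y+z,L)$, and let $(S_i,\lambda)$ be its answer.
\item If $S_i$ is not listed yet, list it with $\tilde u(S_i)\coloneqq\lfloor\lambda+\omega\rfloor+7(N+1-i)$.
\item Among the listed $S\notin L$, return the earliest one that minimizes $y(S)-\tilde u(S)$, together with $\tilde u(S)$.
\end{enumerate}
When $\cA$ outputs $x$, we pay $\beta x_p+v(P)/n$ to each player $p$.

\paragraph{Correctness.}
Stop the simulation when $\cA$ terminates or has received $N$ answers.
Let $\iota(S)$ be the step in which $S$ was listed.
For unlisted $S$, put $\iota(S)\coloneqq N+1$ and $\tilde u(S)\coloneqq\lfloor u(S)\rfloor$.
The coalitions $\emptyset$ and $P$ are never listed, so $\tilde u$ is an integer-valued game with $\tilde u(P)=0$.
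For all $S$,
\begin{equation}\label{eq:bonus}
\big|\tilde u(S)-u(S)-7(N+1-\iota(S))\big|\ \le\ 2\enspace.
\end{equation}
Hence $\norm{\tilde u-u}\le9N$ and $\norm{\tilde u}\le U$.

\begin{claim}
Every answer given to $\cA$ is exact for $\tilde u$.
\end{claim}
\textit{Proof of Claim.}
In step $i$, it suffices to consider coalitions $T\notin L$ with $\iota(T)>i\ge\iota(S_i)$.
The oracle error and the perturbation $z$ each cost at most $1$, so $y(S_i)-u(S_i)\le y(T)-u(T)+2$.
Applying \eqref{eq:bonus} to both coalitions gives
\[
y(S_i)-\tilde u(S_i)\ \le\ y(T)-\tilde u(T)+6-7\big(\iota(T)-\iota(S_i)\big)\ <\ y(T)-\tilde u(T)\enspace.
\]
So the minimum is attained by a coalition that is already listed.
\hfill$\diamondsuit$

By Proposition~\ref{prop:mps}, $\cA$ needs no further query and outputs $\eta(\tilde u)$.
Our output is the nucleolus of the game $S\mapsto\beta\tilde u(S)+|S|\,v(P)/n$.
This game agrees with $v$ on $P$ and has distance at most $9N\beta=\delta$ from $v$.
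This proves (a).

\paragraph{Stability.}
Let $u'$ be obtained from $v'$ in the same way as $u$ from $v$, and put $\Delta\coloneqq(\gamma+2\norm{v-v'})/\beta\ge\mu$.
We have $\norm{u-u'}\le2\norm{v-v'}/\beta$.
So with respect to $u$, both oracles return coalitions within $2\Delta$ of the minimum excess, and values within $\Delta$ of the truth.

Consider an \emph{ideal run}, which uses the same random bits and an exact oracle for $u$ with a fixed tie-breaking rule.
Call its $i$-th step \emph{safe} if
\begin{enumerate}[label=(\roman*)]
\item $(y+z)(S)-u(S)$ exceeds its minimum by more than $2\Delta$ for every $S\notin L$ other than $S_i$, and
\item $u(S_i)+\omega$ has distance more than $\Delta$ from every integer.
\end{enumerate}
If all steps are safe, then by induction both actual runs see the same queries and build the same list as the ideal run.
They then obtain the same vector $x$, as required in (b).

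The $i$-th query of the ideal run is independent of the $z$ and $\omega$ drawn in that step.
Suppose that (i) fails for $S$, and let $p$ lie in exactly one of $S$ and $S_i$.
Among the coalitions outside $L$, the minimum over those with $p$ and the minimum over those without $p$ then differ by at most $2\Delta$.
Once the other coordinates of $z$ are fixed, this difference is $z_p$ plus a constant.
For a given $p$, the event thus has probability at most $n(4\Delta+\mu)\le5n\Delta$.
Since $S_i$ does not depend on $\omega$, (ii) fails with probability at most $2\Delta+\mu\le3\Delta$.
In total, some step is unsafe with probability at most
\[
N(5n^2+3)\Delta\ \le\ 8n^2N\cdot\frac{9N(\gamma+2\norm{v-v'})}{\delta}\ \le\ \Pi\cdot\frac{\gamma+\norm{v-v'}}\delta\enspace.
\]
This proves (b).
\qed
\end{proof}

\begin{remark}
The nearby game need not inherit structural properties of $v$.
For convex games with a value oracle, this can be repaired, because \LSA{} is solvable exactly in polynomial time \cite{gr,ee}.
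Put $\alpha=\delta/n^2$ and compute an $(\alpha/2)$-nucleolus of the game $S\mapsto v(S)+\alpha|S|(|S|-n)$.
Its second differences are at least $2\alpha$.
So the result is the nucleolus of a \emph{convex} game within distance $\delta$ of $v$.
\end{remark}

\subsection{Influence Games}

An \emph{influence game} is given by a digraph whose arcs are present independently with given probabilities, by non-negative vertex weights of total $1$, and by a set $P$ of vertices.
The value $v(S)$ is the expected weight of the vertices that are reachable from $S$ but not from $P\setminus S$.
It is an average of hypergraph games, and thus convex.

\begin{corollary}\label{cor:influence}
For influence games, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For some constant $c'>0$, approximating the nucleolus within additive error $c'/n^2$ is \#P-hard under Turing reductions.
\item Let $\delta,\rho\in(0,1)$.
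There is a sampling algorithm with running time polynomial in the input size, $1/\delta$, and $1/\rho$ with the following property.
With probability at least $1-\rho$, two runs with a common seed and independent samples return $\delta$-nucleoli that differ by the same amount for every player.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take a digraph with $m$ arcs, each present with probability $\frac12$.
It is \#P-hard to compute the probability $R$ that a given source reaches a given sink \cite{valiant}.
Since $R$ is a multiple of $2^{-m}$, it suffices to decide whether $R>i/2^m$ for a given $0\le i<2^m$.
Start from $t_1-i/2^m$ and apply $u\mapsto\min\{1,\max\{0,2u\}\}$ a total of $m$ times.
For $t_1=R$, the result is $1$ if $R>i/2^m$, and $0$ otherwise.
This circuit has constant width and bounded values.
Its game $v_t$, with $t_0=0$, therefore satisfies \eqref{eq:size}, and one payoff is a known constant minus the result.

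To write $v_t$ as an influence game, create a vertex for each hyperedge, with the weight for $t_1=0$ and with sure arcs from its members.
Add the given digraph, with weight $1$ on its sink, and sure arcs to its source from the two members of the hyperedge that carries $t_1$.
All other vertices have weight $0$.
Normalizing the weights turns the gap of $1$ into $\Omega(1/n^2)$.

(b) Let $\Pi$ be the bound of Theorem~\ref{thm:rand} for $V=1$ and accuracy $\delta/2$, and let $\gamma\coloneqq\rho\delta/(12\Pi)$.
Average the games of $O((n+\log(1/\rho))/\gamma^2)$ sampled digraphs.
By Hoeffding's inequality and a union bound over all coalitions, the average is within $\gamma$ of $v$ with probability at least $1-\rho/4$.
It is an explicit convex game, so we have an exact oracle for it \cite{gr,ee}.
Apply Theorem~\ref{thm:rand} to it.
If both averages are within $\gamma$ of $v$, then both outputs are $\delta$-nucleoli of $v$, and Theorem~\ref{thm:rand}(b) fails with probability at most $6\Pi\gamma/\delta=\rho/2$.
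\qed
\end{proof}

\section{The Lipschitz Constant of the Nucleolus}

The scheme of \cite{mps79} has up to $n$ rounds, and one might expect their condition numbers to multiply.
The next lemma shows that they do not.
Call a family $\cB$ of $n$ linearly independent coalitions with $P\in\cB$ a \emph{basis}.
For a game $h$, let $z^\cB(h)$ be the vector $z$ with $z(S)=h(S)$ for all $S\in\cB$.

\begin{lemma}\label{lem:hull}
For all games $v$ and $h$, the vector $\eta(v+h)-\eta(v)$ is a convex combination of the vectors $z^\cB(h)$.
\end{lemma}

\begin{proof}
Let $y\coloneqq\eta(v)$, $y'\coloneqq\eta(v+h)$, and $x\coloneqq y'-y$.
Let $X$ be the polyhedron of all $z$ that satisfy, for each coalition $S$,
\[
z(S)\ge h(S)\enspace,\qquad z(S)=h(S)\enspace,\qquad\text{or}\qquad z(S)\le h(S)\enspace,
\]
according to whether $x(S)-h(S)$ is positive, zero, or negative.
Then $x\in X$, and $z(P)=h(P)$ holds on $X$.
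Every vertex of $X$ has the form $z^\cB(h)$, so it suffices to show that $X$ is bounded.

Suppose that $u\ne0$ is a recession direction of $X$.
Replace $y$ by $y+\epsilon u$ and $y'$ by $y'-\epsilon u$ for a small $\epsilon>0$.
Both remain efficient.
Note that $x(S)-h(S)$ is the excess of $S$ in the second game minus its excess in the first.
So whenever $u(S)\ne0$, the two excesses of $S$ are distinct and move towards each other.
Among the excesses that change, the smallest old value is thus smaller than all new values.
Hence the merged sorted list of the excesses of both games increases lexicographically.
On the other hand, each of the two lists decreases, as $y$ and $y'$ are nucleoli.
Comparing multiplicities shows that the merged list then decreases as well, a contradiction.
\qed
\end{proof}

For convex games, we need a known decomposition.
The \emph{least core value} $\xi(v)$ is the optimum of the linear program that maximizes $\xi$ over efficient $y$ with $e_y(S)\ge\xi$ for all $\emptyset\ne S\ne P$.

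\begin{proposition}[{\cite{mps72}, see \cite[Propositions 1--3]{mss}}]\label{prop:split}
Let $v$ be convex, $y=\eta(v)$, and let $S$ be a coalition whose inequality has a non-zero multiplier in an optimum dual solution of this program.
Then $y(S)=v(S)+\xi(v)$.
For both $R=S$ and $R=P\setminus S$, the game on $R$ given by
\[
v_R(T)\ \coloneqq\ \max\big\{v(T),\ v(T\cup(P\setminus R))-y(P\setminus R)\big\}
\]
is convex, and its nucleolus is the restriction of $y$ to $R$.
\hfill\qed
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:lipschitz}]
By Cramer's rule and Hadamard's inequality, the inverse of an $n\times n$ matrix with entries in $\{0,1\}$ has entries of absolute value at most $n^{n/2}$.
Lemma~\ref{lem:hull} thus bounds the Lipschitz constant by $n^{n/2+1}$.

Alon and V\~u \cite{av} showed that there are invertible $(n-1)\times(n-1)$ matrices with entries in $\{0,1\}$ whose inverse has an entry of absolute value $n^{(1/2+o(1))n}$.
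The rows of such a matrix, together with $P$, form a basis $\cB$.
Extend the relevant column of the inverse to a vector $z\in\bR^P$ with $z(P)=0$.
Then $|z(S)|\le1$ on the family $\cF$ of all members of $\cB$ and their non-empty complements.
Let $y$ pay $\norm z$ to every player, and let $y'\coloneqq y+z\ge0$.

Define $v(S)$ as the maximum of $y(S_1)+\dots+y(S_j)$ over all families of disjoint members of $\cF$ inside $S$.
Define $v'$ from $y'$ in the same way.
Both games are monotone and superadditive, and $\norm{v-v'}\le n$.
The allocation $y$ is efficient for $v$ and has no negative excess, so $\eta(v)$ has no negative excess either.
Applied to $S\in\cB$ and its complement, this forces $\eta(v)$ to give exactly $y(S)$ to $S$.
Hence $\eta(v)=y$, and likewise $\eta(v')=y'$.
The Lipschitz constant is therefore at least $\norm z/n=n^{(1/2+o(1))n}$.

For convex games, the lower bound follows from Theorem~\ref{thm:det}(b), since raising $v(P)$ preserves convexity.
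We prove the upper bound $5^{n-1}$ by induction, the case $n=1$ being trivial.
The segment between two convex games consists of convex games.
The feasible region of the dual program does not depend on the game.
So the segment splits into finitely many closed pieces, on each of which one coalition $S$ serves in Proposition~\ref{prop:split}.
The function $\xi(v)$ is $2$-Lipschitz, as one sees by splitting any change of $v(P)$ equally.
On one piece, $y(S)$ is thus $3$-Lipschitz, $y(P\setminus S)$ is $4$-Lipschitz, and both games $v_R$ are $5$-Lipschitz in $v$.
They have fewer players, so $\eta$ is $5^{n-1}$-Lipschitz on each piece, and hence on the segment.
\qed
\end{proof}

\section{Conclusion}

The nucleolus can evaluate arbitrary piecewise linear circuits, even on convex games with hyperedges of size at most three.
As a result, exponential instability survives perturbations of the game, and every deterministic choice of a $\delta$-nucleolus, for $\delta$ up to order $v(P)/n^2$.
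A shared random seed avoids it at polynomial cost.

Our algorithm needs an oracle whose error is smaller than $\delta$ by a polynomial factor.
It therefore does not apply to the constant-factor approximations for \LSA{} in \cite{ee}, and we do not know whether error $O(\delta)$ suffices.
The base of the exponential Lipschitz constant on convex games also remains open.

\end{document}
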